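\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,fullpage,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\def\E{\mathbb E}\def\s{\mathrm s}\def\cI{\mathcal I}\def\cR{\mathcal R}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cV{\mathcal V}\def\eps{\varepsilon}

\begin{document}
\title{\bf The Resolution Limit of Source Selection across Multiple Principal Component Analysis Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning for principal component analysis (PCA) must decide which sources have a principal subspace containing the subspace shared with the target. The guarantee of \citet{li} requires the other sources to miss it by a squared distance much larger than $\sqrt{p/n}$, where $p$ is the dimension and $n$ the sample size of a source. We determine how far this can be improved. For $K$ sources with $m$ private directions each, the smallest separation that permits exact selection has order
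\[
\min\Big\{1,\ \frac{\sqrt{pt}+t}{n}\Big(1+\frac pn\Big)^{m}\Big\},\qquad t=1+\log K,
\]
for all $n,p,K$. Screening one source therefore takes about $p^{1/2},p^{3/4},p^{5/6},\dots$ observations for $m=0,1,2,\dots$. The lower bound holds even when the shared subspace is known. Given that subspace or an accurate pilot estimate, a convex program of fixed size attains the bound. For one shared direction and Gaussian data with spikes of size at least $\delta$, we also find the sharp threshold in the proportional regime,
\[
\frac{4(1+\delta)\sqrt{p\log K}}{n\delta^2}\,\max\Big\{1,\frac{p}{n\delta^2}\Big\}^{m}.
\]
Private directions cost nothing above the Baik--Ben Arous--P\'ech\'e transition. Below it, each one multiplies the threshold by exactly $p/(n\delta^2)$.
\end{abstract}

\section{Introduction}

Related datasets can improve the principal components of a target study, while unrelated ones can damage them. \citet{li} model this situation by splitting the principal subspace of each study into a shared part and a private part. They estimate the shared part by a Grassmannian barycenter, and they keep a source when its sample principal subspace nearly contains the estimate. This rule requires an accurate PCA of every source under examination.

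Deciding whether a subspace contains a given direction may be much easier than estimating the subspace. If the direction had to be an eigenvector, one could multiply it by the covariance matrix and check whether it turns. A distinctive feature of the model of \citet{li} is that the shared part may sit anywhere inside the principal subspace, so it need not be invariant under the covariance matrix. A direction may then turn because it is coupled to private directions, or because it leaks into the noise. We show that telling these two causes apart has a precise price, governed by the number of private directions.

\subsection{Source selection framework}\label{sec:frame}

Source $k\in[K]$ consists of $n$ i.i.d.\ centered vectors in $\mathbb R^p$ with covariance $\Sigma_k$. Let $P_k$ project onto its leading $r=r_\s+m<p$ eigenvectors, where $r_\s\ge1$ is the shared rank and $m\ge0$ is the private rank. Let $P_0^\s=U_0U_0^\top$ be the shared projector of the target. For a $p\times r_\s$ matrix $U$ with orthonormal columns, put
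\[
d_k(U)=\|(I-P_k)U\|_F^2,\qquad d_k=d_k(U_0)=r_\s-\tr(P_kP_0^\s).
\]
In \citet{li}, an informative source has a rank-$r_\s$ subprojector of $P_k$ within Frobenius distance $h$ of $P_0^\s$. The smallest such distance is $\sqrt{2d_k}$. Together with their separation condition (their Assumption 3), the set $\cI$ of informative sources thus satisfies
\begin{equation}\label{eq:sep}
d_k\le h^2/2\quad(k\in\cI),\qquad d_k\ge d_\tau\quad(k\notin\cI).
\end{equation}
We study
\[
\cR(d_\tau)=\inf_{\hat\cI}\sup\mathbb P(\hat\cI\ne\cI),\qquad d^*=\inf\{d_\tau>0:\cR(d_\tau)\le1/4\}.
\]
The supremum is over all $\cI\subseteq[K]$ and all source distributions in a given class that obey (\ref{eq:sep}). The selector may use $U_0$, so our lower bounds also apply to every method that must estimate it. They also hold under the identifiability condition of \citet{li}, which is met whenever the target has no private part and carries half of the total weight.

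\subsection{Closely related works and our contributions}

Theorem 2 of \citet{li} requires $d_\tau\gg s+\max_{k\notin\cI}\tilde n_k^{-1/2}$, where $s$ is the error of the shared subspace estimator and $\tilde n_k$ is an effective sample size. With bounded spikes, $\tilde n_k\asymp n/p$. Later minimax results on shared subspaces concern estimation, for example \citet{yangma}, \citet{song} and, with outlying tasks, \citet{liuweng}. \citet{yoon} identify a partially shared subspace from sample principal angles.

For one source, our null hypothesis is the containment hypothesis that \citet{tyler} studied in fixed dimension. High-dimensional work has mostly considered equality of an eigenspace with a given subspace; see \citet{kl}, \citet{silin}, \citet{hu} and \citet{wang}. \citet{bao} obtain the limit law of the projection of sample eigenvectors on any direction, for spikes above the transition of \citet{bbp}, called the BBP transition below. To our knowledge, neither the minimax separation for containment nor its dependence on the private rank was known.

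We find the order of $d^*$ for all $n,p,K,h$ and all fixed ranks, and its exact constant for $r_\s=1$ in the proportional Gaussian regime. For $m=0$ the order is the familiar signal detection rate. The new findings are the factor $(1+p/n)^m$, its necessity, and the sharp threshold.

Several tools come from earlier work. Unbiased estimation of polynomials in a covariance matrix from $o(p)$ observations was developed by \citet{kv17,kv18}. Testing or estimating a finitely supported measure through its moments follows \citet{lindsay} and \citet{wuyang}. Our contour statistic is of the type introduced by \citet{mestre}, and the passage from testing to exact selection is as in \citet{butucea}. \citet{omh} analyze likelihood ratios below the BBP transition against a white null. Here the null itself contains hidden spikes. We handle them with conjugate priors, which reduce the comparison of the two hypotheses to the approximation of one rational function by another.

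\subsection{Organization and notations}

Section~\ref{sec:meth} describes two selectors, Section~\ref{sec:theo} states the results, and Section~\ref{sec:disc} discusses their scope. The supplementary material contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a polynomial, it is the Euclidean norm of all the coefficients. We put $\mu(f)=\int f\,d\mu$, and we abbreviate $A-zI$ as $A-z$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $r_\s,m$, on the numbers $\delta,L,\sigma$ below, and on parameters declared fixed in a proof. They never depend on $n,p,K,h$.

\section{Methodology}\label{sec:meth}

Both selectors treat the sources separately, so we drop the index $k$. The data are scaled so that the leading $r$ eigenvalues of $\Sigma$ lie in $[1+\delta,L]$ and the others lie in $[0,1]$.

\subsection{Selection by annihilating polynomials}

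Consider first $r_\s=m=1$. A unit vector $u$ lies in the principal plane exactly when $(\Sigma-\lambda_1)(\Sigma-\lambda_2)u=0$. If it does not, then no quadratic $q$ with $q\ge1$ on $[0,1]$ can make $\|q(\Sigma)u\|^2$ smaller than $d(u)$. We may therefore minimize over $q$ without estimating any eigenvector.

In general, let $Q(z)=\sum_{j=0}^{m+1}z^jQ_j$ have real symmetric $r_\s\times r_\s$ coefficients, and define
\[
T(Q)=\sum_{j=0}^{m+1}\Sigma^jUQ_j,\qquad
\mathcal Q=\Big\{Q:\ \|Q\|\le r_\s\Big(\frac{L+1}{\delta}\Big)^{m+1},\ Q(z)\succeq I\text{ on }[0,1]\Big\}.
\]
Matrix coefficients allow degree $m+1$, whereas a scalar polynomial could need degree $r_\s+m$. Algorithm~\ref{alg:1} estimates $\min_{\mathcal Q}\|T(Q)\|_F^2$. It takes $O(np)$ operations and one convex program whose size does not depend on $n$ or $p$.

\begin{algorithm}[ht]
\caption{Polynomial score of a source at a candidate $U$.}\label{alg:1}
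\begin{algorithmic}[1]
\STATE Form sample covariances $S_1,\dots,S_{m+1},S_1',\dots,S_{m+1}'$ from disjoint folds of size $\lfloor n/(2m+2)\rfloor$.
\STATE Set $Y_0=Y_0'=U$, $Y_j=S_jY_{j-1}$ and $Y_j'=S_j'Y_{j-1}'$.
\STATE Form the quadratic form $\hat F(Q)=\langle\sum_jY_jQ_j,\sum_jY_j'Q_j\rangle$. Replace its negative eigenvalues by zero to obtain $\hat F_+$.
\RETURN $\hat d(U)=\min_{Q\in\mathcal Q}\hat F_+(Q)$.
\end{algorithmic}
\end{algorithm}

\subsection{Selection by moment fitting}

Sample splitting loses a constant factor. To avoid this loss, let $r_\s=1$, write $u=U_0$, and suppose that the trailing eigenvalues equal one. Define the probability measure $\mu$ by $\mu(f)=u^\top f(\Sigma)u$. It has mass $d(u)$ at $1$. When this mass vanishes, $\mu$ belongs to the set $\mathcal M$ of probability measures on $[1+\delta,L]$ with at most $m+1$ atoms.

Let $\hat\Sigma$ be the sample covariance, $\gamma=p/n$ and $z(x)=x+\gamma x/(x-1)$. For a real polynomial $f$, integrate over large circles to define
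\begin{gather*}
\hat\mu(f)=\frac1{2\pi i}\oint f(x)\frac{z(x)}x\,u^\top\{z(x)-\hat\Sigma\}^{-1}u\,dx,\\
f_j(\lambda,\lambda')=\frac1{2\pi i}\oint\frac{f(x)\,dx}{(x-\lambda)(x-\lambda')(x-1)^j},\qquad
\cV_\mu(f)=2\sum_{j\ge0}\gamma^j\iint\lambda\lambda'f_j(\lambda,\lambda')^2\,d\mu(\lambda)\,d\mu(\lambda').
\end{gather*}
The polynomial $f_j$ has degree at most $\deg f-j-1$. Hence the sum is finite, and $\cV_\mu(f)$ is a polynomial in the first $2\deg f$ moments of $\mu$.

Fix a degree $D$ and a slack $\eps_0>0$. The \emph{moment selector} keeps the source if some $\mu'\in\mathcal M$ satisfies
\begin{equation}\label{eq:fit}
|\hat\mu(f)-\mu'(f)|\le\sqrt{\frac{2\log K}{n}}\,\big\{\cV_{\mu'}(f)^{1/2}+\eps_0\|f\|\big\}\qquad\text{whenever }\deg f\le D.
\end{equation}

\section{Statistical Theory}\label{sec:theo}

Fix $\delta>0$, $L>1+\delta$ and $\sigma\ge1$. The selectors know $m,\delta,L$, but not the eigenvalues, which may differ between sources.

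\begin{assumption}[Sub-Gaussian sources]\label{as:1}
The sources are independent. For each of them, $\|v^\top x\|_{\psi_2}\le\sigma(v^\top\Sigma v)^{1/2}$ for all $v$, where $x$ is an observation, and $\lambda_{r+1}\le1$, $1+\delta\le\lambda_r\le\lambda_1\le L$.
\end{assumption}

\begin{assumption}[Gaussian spiked sources]\label{as:2}
Assumption~\ref{as:1} holds, the observations are Gaussian, and $\lambda_{r+1}=\dots=\lambda_p=1$.
\end{assumption}

\subsection{Minimax separation}

Let $\bar e=\tr\Sigma/\|\Sigma\|\le p$ be the effective rank, and put
\[
\rho(\bar e,t)=\frac{\sqrt{\bar et}+t}{n}\Big(1+\frac{\bar e}n\Big)^m.
\]

\begin{theorem}[Accuracy of the score]\label{th:score}
Under Assumption~\ref{as:1}, for fixed $U$ and $1\le t\le cn$, with probability at least $1-Ce^{-t}$,
\[
\tfrac12d(U)-C\rho(\bar e,t)\le\hat d(U)\le C\{d(U)+\rho(\bar e,t)\}.
\]
\end{theorem}

\begin{corollary}[Selection with a pilot]\label{co:pilot}
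Suppose that Assumption~\ref{as:1} and (\ref{eq:sep}) hold, all effective ranks are at most $\bar e$, and $1\le t\le cn$. Let $U$ be independent of the data used for scoring, with $\|UU^\top-P_0^\s\|_F\le s$. If $d_\tau\ge C\{h^2+s^2+\rho(\bar e,t)\}$, then $\{k:\hat d_k(U)\le d_\tau/4\}=\cI$ with probability at least $1-CKe^{-t}$.
\end{corollary}

The next theorem shows that no selector does better.

\begin{theorem}[Minimax separation]\label{th:rate}
For the class given by either Assumption~\ref{as:1} or Assumption~\ref{as:2}, and for all $n\ge1$, $p>r$, $K\ge1$ and $h\ge0$,
\[
d^*\asymp\min\Big\{1,\ h^2+\frac{\sqrt{pt}+t}{n}\Big(1+\frac pn\Big)^m\Big\},\qquad t=1+\log K.
\]
\end{theorem}

Three consequences follow. First, when $n\ge p\ge t$, the term $\sqrt{p/n}$ in the condition of \citet{li} can be replaced by $\sqrt{pt}/n$, and by nothing of smaller order. The pilot error enters as $s^2$ instead of $s$.

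Second, let $h=0$, let $t\le p$, and let $d_\tau$ be a sufficiently small constant. The sample size needed for selection is then
\[
n\asymp p\,(t/p)^{1/(2m+2)}.
\]
For $t\ll p$, a source can be screened with far fewer observations than its PCA requires. The saving shrinks with every private direction.

Third, the dependence on $m$ comes from the coupling of shared and private directions, the analogue for the sources of the quantity $\eta$ in \citet{li}. Suppose that $h=0$ and that the shared subspace is invariant in each informative source. Then $Q(z)=(U_0^\top\Sigma U_0-z)/\delta$ gives $T(Q)=0$. The same proof shows that Algorithm~\ref{alg:1}, run with $m=0$, attains the rate for $m=0$ whatever the private rank is.

\subsection{Sharp threshold}

\begin{theorem}[Sharp threshold]\label{th:sharp}
Consider Assumption~\ref{as:2} with $r_\s=1$. Let $p/n\to\gamma_0\in(0,\infty)$, $K\to\infty$ and $\log K=o(n)$. Define
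\[
d^\sharp=\frac{4(1+\delta)\sqrt{p\log K}}{n\delta^2}\,\max\Big\{1,\frac p{n\delta^2}\Big\}^m,
\]
and suppose that $h^2=o(d^\sharp)$. Fix $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] If $d_\tau\le(1-\eps)d^\sharp$, then $\cR(d_\tau)\to1$.
\item[(b)] If $d_\tau\ge(1+\eps)d^\sharp$, then $\cR(d_\tau)\to0$. This is attained by the moment selector with suitable fixed $D$ and $\eps_0$.
\end{itemize}
In particular, $d^*/d^\sharp\to1$.
\end{theorem}

The formula changes at $n\delta^2=p$, the BBP transition of the weakest permitted spike. Above it, the threshold is the same as for sources with no private directions. Below it, the sample eigenvectors of the hardest sources are asymptotically orthogonal to their principal subspaces. Selection is nevertheless possible at a separation of order $\sqrt{\log K/n}$.

\section{Discussion}\label{sec:disc}

The separation condition of \citet{li} can be weakened by a polynomial factor, and the private rank determines how far. Our upper bounds take as given an interval inside the eigenvalue gap, and the shared subspace or a pilot estimate of it. We do not address how to find a pilot when $\cI$ is unknown, and we report no numerical experiments. The order of $d^*$ is established for all fixed ranks. Its exact constant remains open for $r_\s>1$ and for non-isotropic noise.

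\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}

\section{Useful Results}

Besides Bernstein's inequality, we use the following standard facts.

\begin{proposition}[\citealp{blm,ver}]\label{pr:g}
Let $g$ be a standard Gaussian vector and $X$ a standard Gaussian $n\times N$ matrix.
\begin{itemize}
\item[(a)] If $F$ is $a$-Lipschitz, then $\E e^{x\{F(g)-\E F(g)\}}\le e^{a^2x^2/2}$ for all real $x$.
\item[(b)] For symmetric $A$, $|g^\top Ag-\tr A|\le2\|A\|_F\sqrt x+2\|A\|x$ with probability at least $1-2e^{-x}$.
\item[(c)] $\E\|X\|\le\sqrt n+\sqrt N$, and $\|XX^\top/N-I\|=O_p(\sqrt{n/N})$ if $n\le N$.
\end{itemize}
\end{proposition}

\begin{proposition}[\citealp{bs,baiks}]\label{pr:mp}
Let $X$ be as above, $G=XX^\top/N$, $N\to\infty$ and $n/N\to\phi\in(0,\infty)$. Let $\nu_\phi$ be the Marchenko--Pastur law with mean $1$ and variance $\phi$.
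\begin{itemize}
\item[(a)] The spectral distribution of $G$ tends to $\nu_\phi$ in probability. For fixed $j$, $\E n^{-1}\tr G^j=\int g^j\,d\nu_{n/N}(g)+O(1/n)$.
\item[(b)] If $\Pi$ is a projector of fixed rank and $0\le\ell<\phi^{-1/2}$, then $\|X(I+\ell\Pi)X^\top/N\|\to(1+\sqrt\phi)^2$ in probability.
\end{itemize}
\end{proposition}

The orthonormal polynomials of $\nu_\phi$ are $\pi_0=1$, $\pi_1=(z-1)/\sqrt\phi$ and $\sqrt\phi\,\pi_{j+1}=(z-1-\phi)\pi_j-\sqrt\phi\,\pi_{j-1}$. For $0<\ell<\phi^{-1/2}$, this recurrence gives, in $L^2(\nu_\phi)$,
\begin{equation}\label{eq:gen}
\frac1{1-c(\ell)z}=(1+\ell)\sum_{j\ge0}(\ell\sqrt\phi)^j\pi_j(z),\qquad c(\ell)=\frac{\ell}{(1+\ell)(1+\phi\ell)}.
\end{equation}
In particular, the left side has mean $1+\ell$. Taking $\phi=1/\gamma$ and $\ell=\gamma/(x-1)$, and continuing analytically, we obtain
\begin{equation}\label{eq:st}
\int\frac{d\nu_{1/\gamma}(g)}{z(x)-\gamma g}=\frac1x\qquad\text{for large }|x|.
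\end{equation}

\section{Proofs of Theorem~\ref{th:score} and Corollary~\ref{co:pilot}}

We use two lemmas, proved at the end of this section.

\begin{lemma}\label{le:pop}
$d(U)\le\min_{Q\in\mathcal Q}\|T(Q)\|_F^2\le Cd(U)$.
\end{lemma}

\begin{lemma}\label{le:fold}
Let $S$ be the sample covariance of $n'$ observations, let $a,b$ be fixed unit vectors, and let $1\le t\le n'$. With probability at least $1-Ce^{-t}$,
\[
|a^\top(S-\Sigma)b|\lesssim\sqrt{t/n'},\qquad\|(S-\Sigma)b\|\lesssim\sqrt{(\bar e+t)/n'}.
\]
\end{lemma}

Put $\alpha=\sqrt{(\bar e+t)/n}$ and $\beta=\sqrt{t/n}$, so that $\rho=\rho(\bar e,t)\asymp\alpha\beta(1+\alpha)^{2m}$. Write
\[
E_j=Y_j-\Sigma^jU=\sum_{i=1}^j\Sigma^{j-i}(S_i-\Sigma)Y_{i-1},
\]
and define $E_j'$ likewise. Apply Lemma~\ref{le:fold} to each column of $Y_{i-1}$, conditionally on the earlier folds. With probability $1-Ce^{-t}$, we get $\|Y_i\|_F\lesssim(1+\alpha)^i$ and hence, for $j\le m+1$,
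\[
\|E_j\|_F\lesssim\alpha(1+\alpha)^m,\qquad\|a^\top E_j\|\lesssim\|a\|\,\beta(1+\alpha)^m.
\]
Here $a$ is any one vector independent of the unprimed folds. The same holds for $E_j'$.

Let $\Pi$ project onto the span of the columns of $U,\Sigma U,\dots,\Sigma^{m+1}U$. Take for $a$ the boundedly many vectors of an orthonormal basis of this span, and also the columns of the $E_i'$. Since $\beta\le\alpha$, this gives
\[
\|\Pi E_j\|_F+\|\Pi E_j'\|_F\lesssim\sqrt\rho,\qquad\|E_i'^\top E_j\|_F\lesssim\rho.
\]
As $T(Q)=\Pi T(Q)$, expanding $\hat F$ shows that, simultaneously for all $Q$,
\[
\big|\hat F(Q)-\|T(Q)\|_F^2\big|\le C\sqrt\rho\,\|Q\|\|T(Q)\|_F+C\rho\|Q\|^2\le\tfrac12\|T(Q)\|_F^2+C\rho\|Q\|^2.
\]
The eigenvalues of $\hat F$ are thus at least $-C\rho$, so $0\le\hat F_+(Q)-\hat F(Q)\le C\rho\|Q\|^2$. Lemma~\ref{le:pop} now gives Theorem~\ref{th:score}.

For the corollary, $d_k(U)^{1/2}=\|(I-P_k)UU^\top\|_F$ differs from $d_k^{1/2}$ by at most $s$. Hence $d_k(U)\le(h+s)^2$ on $\cI$ and $d_k(U)\ge3d_\tau/4$ off $\cI$. Theorem~\ref{th:score} and a union bound finish the proof.\qed

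\subsection{Proof of Lemma~\ref{le:pop}}

For an eigenpair $(\lambda,w)$ of $\Sigma$, we have $w^\top T(Q)=w^\top UQ(\lambda)$. Summing the squared norms over the trailing eigenvectors, where $Q(\lambda)\succeq I$, proves the first inequality.

Next suppose that $d(U)=0$. Complete $U$ to an orthonormal basis of the principal subspace. Let $M=(M_{ij})_{i,j\le2}$ represent $\Sigma$ in this basis, with $M_{22}$ of size $m$, and set
\[
Q(z)=\delta^{-m-1}\{\det(M_{22}-z)(M_{11}-z)-M_{12}\adj(M_{22}-z)M_{21}\}.
\]
For $m=0$ this means $(M-z)/\delta$. The expression in braces is $\det(M_{22}-z)$ times a Schur complement of $M-z$. On $[0,1]$ we have $M-z\succeq\delta I$, and therefore $Q(z)\succeq I$. The entries in braces are minors of $M-z$ of order $m+1$, so they are bounded by $(L+1)^{m+1}$ on $|z|=1$. Parseval's identity gives $Q\in\mathcal Q$.

If $(w_1,w_2)$ is an eigenvector of $M$ with eigenvalue $\lambda$, then $M_{21}w_1=-(M_{22}-\lambda)w_2$. Consequently
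\[
\delta^{m+1}Q(\lambda)w_1=\det(M_{22}-\lambda)\{(M_{11}-\lambda)w_1+M_{12}w_2\}=0,
\]
and so $T(Q)=0$.

For general $U$, let $\vartheta_i$ be its principal angles with the principal subspace. That subspace contains a matrix $\tilde U$ with orthonormal columns such that $\|U-\tilde U\|_F^2=2\sum_i(1-\cos\vartheta_i)\le2d(U)$. The polynomial built for $\tilde U$ satisfies $\|T(Q)\|_F\le C\|U-\tilde U\|_F$.\qed

\subsection{Proof of Lemma~\ref{le:fold}}

Bernstein's inequality gives the first bound. It also shows that $\mathcal E=\{b^\top Sb\le C\}$ has probability at least $1-2e^{-n'}$. Let $\xi=\pm\sqrt{n'}\,1_{\mathcal E}(S-\Sigma)b$, with an independent random sign.

If $v^\top\Sigma v=1$, then $\mathbb P(|v^\top\xi|>C\sqrt x)\le2e^{-x}$ for all $x>0$. For $x\le n'$ this is Bernstein's inequality. For $x>n'$, use $|v^\top Sb|\le C(v^\top Sv)^{1/2}$ on $\mathcal E$, together with $\mathbb P(v^\top Sv>Cx/n')\le2e^{-x}$. Since $\xi$ is symmetric, it follows that $\E e^{v^\top\xi}\le e^{Cv^\top\Sigma v}$ for all $v$. With an independent standard Gaussian $g$ and a small constant $c$,
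\[
\E e^{c\|\xi\|^2/2}=\E e^{\sqrt c\,g^\top\xi}\le\E e^{Cc\,g^\top\Sigma g}\le e^{C\bar e}.
\]
Markov's inequality gives the second bound.\qed

\section{Proof of Theorem~\ref{th:rate}}

Write $\rho=\rho(p,t)$ with $t=1+\log K$. We always have $d^*\le r_\s$. If $\rho$ is below a small constant, then so is $t/n$, and Corollary~\ref{co:pilot} applies with $s=0$ and with a constant multiple of $t$. This proves the upper bound.

For the lower bound it suffices to work under Assumption~\ref{as:2}. Take two priors on $\Sigma$, supported on $\{d\le h^2/2\}$ and on $\{d\ge d_\tau\}$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of one dataset, and let $\omega=\int\min(d\mathbb P_0,d\mathbb P_1)$ be their overlap. Give the sources independent fair labels and draw their covariances independently. The Bayes rule treats each source separately and errs with probability $\omega/2$. Therefore
\begin{equation}\label{eq:red}
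\cR(d_\tau)\ge1-(1-\omega/2)^K.
\end{equation}
We may append independent coordinates of variance $1+\delta$ to the shared or the private part without changing $d$ or $\omega$. It is thus enough to construct priors with $r_\s=1$, where $u=U_0$ is the first coordinate vector of $\mathbb R^{N+1}$ and $p-N$ is bounded.

We now describe the main construction. Let $N\to\infty$ and $n/N\to\phi\in[0,\infty)$. Fix distinct $\ell_0,\dots,\ell_m\in(\delta,L-1)$ with $\phi\ell_j^2<1$ for $j\ge1$. For a small constant $\alpha>0$, set
\[
a_0^2=\frac{\ell_0}{1+\ell_0},\quad c_0=0,\qquad a_j=\alpha,\quad c_j=c(\ell_j)\quad(1\le j\le m).
\]
The numbers $1/c_j=1+\phi+\phi\ell_j+1/\ell_j$ are distinct and exceed $(1+\sqrt\phi)^2$. Fix $b>(1+\sqrt\phi)^2$ with $bc_j<1$ for all $j$. A \emph{path} is a smooth family $(a_j(\theta),c_j(\theta))_{j=0}^m$ that starts at these values and has $c_0(\theta)=\theta$. Associate with it the rational function
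\[
R_\theta(z)=1-\sum_{j=0}^m\frac{a_j(\theta)^2}{1-c_j(\theta)z}.
\]
At $\theta=0$, its partial derivative in $c_0$ is $-a_0^2z$. Its partial derivatives in the other $2m+1$ parameters form a basis of
\begin{equation}\label{eq:tan}
\mathcal T=\operatorname{span}\Big\{1,\ \frac1{1-c_jz},\ \frac z{(1-c_jz)^2}:1\le j\le m\Big\}=\Big\{\frac{q(z)}{\prod_{j\ge1}(1-c_jz)^2}:\deg q\le2m\Big\}.
\end{equation}

\begin{lemma}[Conjugate priors]\label{le:prior}
Fix $\eps_1\in(0,1)$ and then a sufficiently small $\alpha>0$. Take any path and any positive sequence $\theta\to0$. Let $G=XX^\top/N$ for a standard Gaussian $n\times N$ matrix $X$. Suppose that $\tr\{(R_\theta-R_0)(G)^2\}\le\zeta_N$ with probability tending to one. Then there are priors satisfying Assumption~\ref{as:2}, with $d=0$ under one and $d\ge(1-\eps_1)\theta/a_0^2$ under the other, such that
\[
\omega\ge(1-o(1))\exp\Big\{-\frac{(1+\eps_1)(1+\ell_0)^2}{16}\zeta_N-C\sqrt{\zeta_N}\Big\}-Ce^{-cN}.
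\]
\end{lemma}

We first deduce the theorem. If $d_\tau\le\min(1,h^2/2)$, one covariance with $d=d_\tau$ can serve as both priors, so $d^*\ge\min(1,h^2/2)$. It remains to show that $d^*\gtrsim\min(1,\rho)$. Otherwise there is a sequence of problems with $d_\tau=o(\min(1,\rho))$ and $\cR(d_\tau)\le1/4$. Pass to a subsequence on which $K$ is constant or tends to infinity, and on which one of the following two cases holds.

\emph{Case 1: $n=o(p)$ and $t=o(p)$.} Take $\phi=0$. By (\ref{eq:tan}), no nonzero member of $\mathcal T$ has a zero of order $2m+1$ at $z=1$. The implicit function theorem therefore gives a path with $R_\theta^{(i)}(1)=R_0^{(i)}(1)$ for $0\le i\le2m$. By Taylor's formula, $|R_\theta(z)-R_0(z)|\le C\theta|z-1|^{2m+1}$ on $[0,b]$. Take $\eps_1=1/2$ and $\theta=2d_\tau$. Proposition~\ref{pr:g}(c) gives
\[
\tr\{(R_\theta-R_0)(G)^2\}=O_p\big(\theta^2n(n/p)^{2m+1}\big)=O_p(t\,d_\tau^2/\rho^2).
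\]
Lemma~\ref{le:prior} thus applies with some $\zeta_N=o(t)$. Hence $\omega\to1$ if $K$ is constant, and $K\omega\to\infty$ otherwise. Both conclusions contradict $\cR(d_\tau)\le1/4$, by (\ref{eq:red}).

\emph{Case 2: $\max(n,t)\ge cp$.} Here no hidden private directions are needed. Let $N=p-r\asymp p$ and $d=d_\tau$. Compare $\Sigma_0=I+\delta uu^\top$ with $\Sigma_v=I+\delta w_vw_v^\top$, where $w_v=\sqrt{1-d}\,u+\sqrt d\,v$ and $v$ is uniform on $\{0\}\times\{\pm N^{-1/2}\}^N$. The matrices $A_v=\Sigma_0^{-1/2}\Sigma_v\Sigma_0^{-1/2}-I$ satisfy
\[
\|A_v\|_F^2\lesssim d,\qquad\tr(A_vA_{v'})=\frac{2\delta^2d(1-d)}{1+\delta}\,v^\top v'+O(d^2).
\]
Gaussian integration gives $1+\chi^2(\mathbb P_1,\mathbb P_0)=\E\det(I-A_vA_{v'})^{-n/2}$ for independent $v,v'$. Since $|v^\top v'|\le1$ and $\E e^{xv^\top v'}\le e^{x^2/(2N)}$,
\[
\log(1+\chi^2)\lesssim\min\{nd,\ n^2d^2/N+nd^2\}.
\]
In the present case $\min(1,\rho)\lesssim(\sqrt{pt}+t)/n$. If $t\ge cp$, the first entry of the minimum is $o(t)$. If $t<cp\le n$, the second is $o(t)$. The inequalities $\omega\ge1-\sqrt{\chi^2}$ and $\omega\ge1/\{2(1+\chi^2)\}$ \citep[Section 2.4]{tsy} give the same contradiction.\qed

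\subsection{Proof of Lemma~\ref{le:prior}}

Steps 1--3 apply both at the parameter $0$ and at the parameter $\theta$, and we suppress the argument of $a_j$ and $c_j$. Write the data matrix as $Z=(y,X)$ with $y\in\mathbb R^n$. For $V=(v_0,\dots,v_m)\in\mathbb R^{N\times(m+1)}$, set $\Delta=\diag(c_j)$ and
\[
W=\begin{pmatrix}a^\top\\N^{-1/2}V\Delta^{1/2}\end{pmatrix},\qquad
J(dV,dZ)=\exp\Big\{\frac{\|ZW\|_F^2-\|Z\|_F^2-\|V\|_F^2}2\Big\}\,dV\,dZ.
\]
The measure $J$ need not be finite. We normalize it on each of the two sets
\[
\cA=\{\|V^\top V/N-H\|\le\eps_2\},\qquad\cB=\{\|G\|\le b\},
\]
where $G=XX^\top/N$ and $H=\diag(1,1+\phi\ell_1,\dots,1+\phi\ell_m)$. We choose $\eps_2$ small, and then $\alpha$ small relative to $\eps_2$. The first normalization is a valid Bayesian model and the second is explicit. We shall show that they nearly coincide.

\emph{Step 1: the law $J(\cdot\mid\cA)$.} Put $T=\Delta^{1/2}V^\top V\Delta^{1/2}/N$. On $\cA$,
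\[
W^\top W=aa^\top+T=\diag\{\ell_j/(1+\ell_j)\}_{j=0}^m+O(\eps_2+\alpha)+o(1).
\]
Hence $\Sigma=(I-WW^\top)^{-1}$ satisfies Assumption~\ref{as:2}, and its principal subspace is the range of $W$. Under $J(\cdot\mid\cA)$ and given $V$, the rows of $Z$ are i.i.d.\ $N(0,\Sigma)$. The marginal law of $V$ defines our prior.

At the parameter $0$, the first column of $W$ is $a_0u$, so $d=0$. At the parameter $\theta$, we have $T\succeq(1-\eps_2)\Delta$, and so
\[
d=1-a^\top(aa^\top+T)^{-1}a=\frac1{1+a^\top T^{-1}a}\ge\frac{1-\eps_2}{a_0^2/\theta+O(1)}.
\]
This is the required bound once $\eps_2<\eps_1$ and $N$ is large.

\emph{Step 2: the law $J(\cdot\mid\cB)$.} On $[0,b]$, both $R_0$ and $R_\theta$ equal $(1+\ell_0)^{-1}+O(\alpha^2)+o(1)$. Put $S=X^\top X/N$. We have $\|ZW\|_F^2=\sum_j\|a_jy+\sqrt{c_j/N}\,Xv_j\|^2$. Integrating over $V$ and then over $y$ shows that $J(\cB)<\infty$ and that, under $J(\cdot\mid\cB)$:
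\begin{itemize}
\item[(i)] given $(y,X)$, the $v_j$ are independent and Gaussian, with covariance $(I-c_jS)^{-1}$ and mean $a_j\sqrt{c_j/N}\,(I-c_jS)^{-1}X^\top y$;
\item[(ii)] given $X$, the vector $y$ has law $N(0,R_\theta(G)^{-1})$;
\item[(iii)] $X$ has a density $p_\theta\propto1_\cB\exp\{\tr\psi_\theta(G)\}$ with respect to the standard Gaussian law $\mathbb G$, where $\psi_\theta(z)=-\frac12\log\{R_\theta(z)\prod_j(1-c_jz)\}$.
\end{itemize}

For smooth $\psi$, the gradient of $\tr\psi(G)$ in $X$ is $2\psi'(G)X/N$. On the convex set $\cB$, its Frobenius norm is at most $2\sqrt{bn/N}\sup_{[0,b]}|\psi'|$. By Lipschitz extension, $\tr\psi_0(G)$ and $\tr(\psi_\theta-\psi_0)(G)$ agree on $\cB$, up to additive constants, with $\mathbb G$-centered functions whose Lipschitz constants are $O(1)$ and $O(\theta)$. Since $\mathbb G(\cB)\to1$, Proposition~\ref{pr:g}(a) gives
\begin{equation}\label{eq:dens}
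\|p_0\|_{L^2(\mathbb G)}+\|p_\theta\|_{L^2(\mathbb G)}=O(1),\qquad\|p_\theta-p_0\|_{L^1(\mathbb G)}\to0.
\end{equation}

\emph{Step 3: comparison of the two laws.} Comparing both with $J(\cdot\mid\cA\cap\cB)$ bounds their total variation distance by $J(\cB^c\mid\cA)+J(\cA^c\mid\cB)$. We show that each term is at most $Ce^{-cN}$.

Given $V$ in $\cA$, the covariance of a row of $X$ is the identity plus a positive semidefinite matrix of rank at most $m+1$. The nonzero eigenvalues of this matrix are those of
\[
T(I-W^\top W)^{-1}=\diag(0,\ell_1,\dots,\ell_m)+O(\eps_2+\alpha)+o(1).
\]
The covariance is therefore at most $I+\bar\ell\,\Pi$, for a projector $\Pi$ of rank $m+1$ and a fixed $\bar\ell$ with $\phi\bar\ell^2<1$. For this larger covariance, the law of $\|G\|$ does not depend on $\Pi$, and $\|G\|\to(1+\sqrt\phi)^2$ in probability. This is Proposition~\ref{pr:mp}(b) if $\phi>0$. If $\phi=0$, the spikes contribute only $O_p(n/N)$. Since $\|G\|^{1/2}$ is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians, $J(\cB^c\mid\cA)\le Ce^{-cN}$.

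Under $J(\cdot\mid\cB)$, each of the following statements fails with probability at most $Ce^{-cN}$. By (ii), $\|y\|^2\le CN$, so the means in (i) have norm at most $C(\alpha+\sqrt\theta)\sqrt N$, with $C$ independent of $\alpha$. By Proposition~\ref{pr:g}(b), the Gram matrix of the centered $v_j$, divided by $N$, is within $\eps_2/4$ of the diagonal matrix with entries
\[
N^{-1}\tr(I-c_jS)^{-1}=1+\frac nN\big\{n^{-1}\tr(I-c_jG)^{-1}-1\big\}.
\]
Finally, these entries are within $\eps_2/4$ of those of $H$. This is immediate if $j=0$ or $\phi=0$. Otherwise it holds under $\mathbb G$ by Proposition~\ref{pr:mp}(a), (\ref{eq:gen}) and the Lipschitz bound of Step 2, and it transfers by (\ref{eq:dens}) and the Cauchy--Schwarz inequality. For small $\alpha$, these statements together imply $\cA$.

\emph{Step 4: overlap of the explicit laws.} Fix $X$ in $\cB$, and let $g_i$ be the eigenvalues of $G$. After a linear change of variables, the two conditional laws in (ii) are products of $N(0,1)$ and of $N(0,(1+\kappa_i)^{-1})$, where $\kappa_i=R_\theta(g_i)/R_0(g_i)-1=O(\theta)$. Call their densities $q_0,q_1$, and put $\zeta=\sum_i\kappa_i^2$. Then
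\[
\int\sqrt{q_0q_1}=\prod_i\frac{(1+\kappa_i)^{1/4}}{(1+\kappa_i/2)^{1/2}}=\exp\{-\zeta/16+O(\theta\zeta)\}.
\]
Under the density proportional to $\sqrt{q_0q_1}$, the coordinates are independent $N(0,(1+\kappa_i/2)^{-1})$. Thus $\Lambda=\log(q_1/q_0)=\frac12\sum_i\{\log(1+\kappa_i)-\kappa_iy_i^2\}$ has mean $O(\theta\zeta)$ and variance $O(\zeta)$. As $\min(q_0,q_1)=\sqrt{q_0q_1}\,e^{-|\Lambda|/2}$, Jensen's inequality gives
\[
\int\min(q_0,q_1)\ge\exp\{-(1/16+C\theta)\zeta-C\sqrt\zeta\}.
\]
For small $\alpha$, we have $\zeta\le(1+\eps_1/2)(1+\ell_0)^2\zeta_N$ on a set of $\mathbb G$-probability tending to one. By (\ref{eq:dens}), the integral of $\min(p_0,p_\theta)$ over this set also tends to one. Integrating over $X$ and applying Step 3 completes the proof.\qed

\section{Proof of Theorem~\ref{th:sharp}}

\subsection{Proof of part (a)}

By monotonicity we may take $d_\tau=(1-\eps)d^\sharp$. If $\delta^2\ge\gamma_0$, we use the construction for $m=0$ and append the private coordinates. Otherwise we can choose all the $\ell_j$ close to $\delta$ with $\ell_j^2<\gamma_0$. In either case put $\phi=1/\gamma_0$ and $w_j=\ell_j\sqrt\phi$.

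We first compute the distance from the function $z$ to $\mathcal T$ in $L^2(\nu_\phi)$. Identify $\sum_iF_i\pi_i$ isometrically with $F(w)=\sum_iF_iw^i$ in the Hardy space $H^2$ of the unit disc. Use (\ref{eq:gen}) and its derivative in $\ell$, noting that $c'(\ell_j)\ne0$. They show that $F\perp\mathcal T$ exactly when $F(0)=0$ and $F(w_j)=F'(w_j)=0$ for $1\le j\le m$. Such functions have the form
\[
F(w)=w\prod_{j=1}^m\Big(\frac{w-w_j}{1-w_jw}\Big)^2\tilde F(w),\qquad\|\tilde F\|_{H^2}=\|F\|_{H^2}.
\]
Their inner product with $z=\pi_0+\sqrt\phi\,\pi_1$ is $\sqrt\phi\,F'(0)=\sqrt\phi\,\tilde F(0)\prod_jw_j^2$. Maximizing over unit vectors gives
\[
\min_{g\in\mathcal T}\int\{z-g(z)\}^2\,d\nu_\phi(z)=\phi\prod_{j=1}^m(\phi\ell_j^2)^2.
\]

Let $g$ be the minimizer. By (\ref{eq:tan}), there is a path with $R_\theta-R_0=-\theta a_0^2(z-g)+O(\theta^2)$ uniformly on $[0,b]$. Take $\theta=a_0^2d_\tau/(1-\eps_1)$. By Proposition~\ref{pr:mp}(a), Lemma~\ref{le:prior} applies with
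\[
\zeta_N=(1+o(1))\,n\theta^2a_0^4\,\phi\prod_{j=1}^m(\phi\ell_j^2)^2\asymp\log K=o(N).
\]
Hence
\[
-\log\omega\le(1+o(1))\frac{1+\eps_1}{(1-\eps_1)^2}\cdot\frac{nd_\tau^2\,\ell_0^4}{16\gamma_0(1+\ell_0)^2}\prod_{j=1}^m\Big(\frac{\ell_j^2}{\gamma_0}\Big)^2.
\]
At $\eps_1=0$ and $\ell_0=\dots=\ell_m=\delta$, the right side would be $(1+o(1))(1-\eps)^2\log K$. For fixed values close enough to these, $K\omega\to\infty$. Now (\ref{eq:red}) gives $\cR(d_\tau)\to1$.\qed

\subsection{Proof of part (b)}

Put $t=\log K$ and
\[
v_*=\sqrt{2\gamma}\,\frac{1+\delta}{\delta^2}\max(1,\gamma/\delta^2)^m,\qquad\text{so that}\quad d^\sharp=2v_*\sqrt{2t/n}.
\]

\begin{lemma}\label{le:md}
Fix $D$ and $\eps_0>0$. Uniformly over Assumption~\ref{as:2}, inequality (\ref{eq:fit}) holds with $\mu'=\mu$ with probability $1-o(1/K)$.
\end{lemma}

\begin{lemma}\label{le:sepf}
There are constants $D_1,C_1$, depending also on $\eps$ and $\gamma_0$, with the following property for large $n$. For each $\mu'\in\mathcal M$ there is a polynomial $f\ge0$ with $\deg f\le D_1$, $\|f\|\le C_1$, $f(1)=1$, $\mu'(f)=0$ and $\cV_{\mu'}(f)^{1/2}\le(1+\eps/2)v_*$.
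\end{lemma}

Take $D=2D_1$. With probability tending to one, the event of Lemma~\ref{le:md} with slack $\eps_0/2$ holds for all sources. We work on this event.

For an informative source, $d=\mu(\{1\})=o(\sqrt{t/n})$. Move this mass to another atom to obtain $\mu'\in\mathcal M$. This changes $\mu(f)$ by $O(d\|f\|)$ and $\cV_\mu(f)$ by $O(d\|f\|^2)$. So $\mu'$ satisfies (\ref{eq:fit}), and the source is kept.

Conversely, suppose that a source is kept, with witness $\mu'$. Applying the inequalities for $\mu$ and $\mu'$ to monomials shows that their first $D$ moments differ by $O(\sqrt{t/n})=o(1)$. For the polynomial of Lemma~\ref{le:sepf}, we therefore have $\cV_\mu(f)=\cV_{\mu'}(f)+o(1)$, and
\[
d\le\mu(f)-\mu'(f)\le\sqrt{2t/n}\,\{(2+\eps)v_*+2\eps_0C_1+o(1)\}.
\]
For small $\eps_0$ this is less than $(1+\eps)d^\sharp$. The source is thus informative.\qed

\subsubsection{Proof of Lemma~\ref{le:md}}

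Rotate so that $u$ and the spikes lie in the first $m+2$ coordinates, and write $\Sigma=M\oplus I$. The data matrix is $(ZM^{1/2},X)$, where $Z$ and $X$ are independent standard Gaussian matrices. With $\Gamma=XX^\top/n$, block inversion gives
\[
z\,u^\top(z-\hat\Sigma)^{-1}u=u^\top\big\{I-n^{-1}M^{1/2}Z^\top(z-\Gamma)^{-1}ZM^{1/2}\big\}^{-1}u.
\]
Expanding at infinity shows that $\hat\mu(f)$ is a polynomial in the matrices $n^{-1}Z^\top\Gamma^jZ$, $j\le D$. Its degree is bounded and its coefficients are $O(\|f\|)$.

Let $\beta_j=\int(\gamma g)^j\,d\nu_{1/\gamma}(g)$. With probability $1-o(1/K)$, we have $\|\Gamma\|\le C$ and, for $j\le2D$,
\begin{equation}\label{eq:good}
|n^{-1}\tr\Gamma^j-\beta_j|\lesssim\sqrt t/n,\qquad n^{-1}\|Z^\top\Gamma^jZ-(\tr\Gamma^j)I\|\lesssim\sqrt{t/n}.
\end{equation}
The first bound follows from Propositions~\ref{pr:mp}(a) and \ref{pr:g}(a). Indeed, $\tr\Gamma^j$ is $O(1)$-Lipschitz in $X$ on $\{\|\Gamma\|\le C\}$, whose complement has exponentially small probability. The second bound is Proposition~\ref{pr:g}(b).

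By (\ref{eq:st}), replacing every $n^{-1}Z^\top\Gamma^jZ$ by $\beta_jI$ turns $n^{-1}Z^\top\{z(x)-\Gamma\}^{-1}Z$ into $I/x$, and hence turns $\hat\mu(f)$ into $\mu(f)$. Taylor expansion at this point gives $\hat\mu(f)=\mu(f)+\mathcal L(f)+O(\|f\|t/n)$, where
\begin{gather*}
\mathcal L(f)=\frac1{2\pi i}\oint xf(x)\,b(x)^\top\Xi(x)b(x)\,dx,\qquad b(x)=M^{1/2}(x-M)^{-1}u,\\
\Xi(x)=n^{-1}\big[Z^\top\{z(x)-\Gamma\}^{-1}Z-\tr\{z(x)-\Gamma\}^{-1}I\big].
\end{gather*}

Given $\Gamma$, the variable $\mathcal L(f)$ is a centered Gaussian quadratic form with operator norm $O(\|f\|/n)$. Write $z'=z(x')$. The covariance of $b(x)^\top\Xi(x)b(x)$ with the same expression at $x'$, taken without complex conjugation, is
\[
\frac2{n}\Big\{\int\frac{\lambda\,d\mu(\lambda)}{(x-\lambda)(x'-\lambda)}\Big\}^2\,\frac1n\tr\{(z-\Gamma)^{-1}(z'-\Gamma)^{-1}\}.
\]
Only traces of order at most $2D$ contribute to the double contour integral. By (\ref{eq:good}) and (\ref{eq:st}), we may therefore replace the normalized trace by
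\[
\frac{1/x-1/x'}{z'-z}=\frac1{xx'}\sum_{j\ge0}\frac{\gamma^j}{(x-1)^j(x'-1)^j}.
\]
It follows that $n\operatorname{Var}\{\mathcal L(f)\mid\Gamma\}=\cV_\mu(f)+o(\|f\|^2)$.

For a fixed $f$ of norm one, Proposition~\ref{pr:g}(b) at level $t+\sqrt t$ now gives
\[
|\mathcal L(f)|\le\sqrt{2t/n}\,\{\cV_\mu(f)^{1/2}+o(1)\}
\]
with probability $1-o(1/K)$. Apply this on a sufficiently fine fixed net of the unit sphere of polynomials. By (\ref{eq:good}), the linear functional $\mathcal L$ has norm $O(\sqrt{t/n})$, and $\cV_\mu^{1/2}$ is a uniformly bounded seminorm. The bound thus extends to all $f$ with slack $\eps_0\|f\|$.\qed

\subsubsection{Proof of Lemma~\ref{le:sepf}}

Fix a small $\eps'>0$ and a large integer $l$. Put $\varrho=\max(1+\eps',\sqrt\gamma/\delta)$ and
\[
B(v)=(1-v)\sum_{i<l}(v/\varrho^2)^i=\frac{1-v}{1-v/\varrho^2}\{1-(v/\varrho^2)^l\}.
\]
Then $B(0)=1$ and $B(1)=0$. The fraction has modulus $\varrho$ on $|v|=\varrho$, so $|B(v)|\le\varrho(1+\varrho^{-l})$ for $|v|\le\varrho$.

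List the atoms of $\mu'$ as $\lambda_j=1+\ell_j$, $0\le j\le m$, with repetitions allowed, so that $\ell_0$ minimizes $\ell_j+\gamma/\ell_j$. Define
\[
f(x)=\Big(\frac{x-\lambda_0}{\ell_0}\Big)^2\prod_{j=1}^mB\Big(\frac{x-1}{\ell_j}\Big)^2.
\]
All the assertions except the variance bound are immediate.

For atoms $\lambda,\lambda'$, the quotient $f(x)/\{(x-\lambda)(x-\lambda')\}$ is a polynomial. Thus $f_0(\lambda,\lambda')=0$, and for $j\ge1$ the number $f_j(\lambda,\lambda')$ is its Taylor coefficient of order $j-1$ at $1$. Parseval's identity on the circle $x=1+\sqrt\gamma\,e^{i\vartheta}$ gives
\[
\cV_{\mu'}(f)=2\gamma\int_0^{2\pi}\Big\{|f(x)|\int\frac{\lambda\,d\mu'(\lambda)}{|x-\lambda|^2}\Big\}^2\frac{d\vartheta}{2\pi}.
\]
On this circle, $|x-\lambda_j|^2/\ell_j=\ell_j+\gamma/\ell_j-2\sqrt\gamma\cos\vartheta$ is smallest for $j=0$. Also $\lambda_j/\ell_j\le(1+\delta)/\delta$ and $|x-1|/\ell_j\le\varrho$. The expression in braces is therefore at most
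\[
|f(x)|\,\frac{1+\delta}{\delta}\,\frac{\ell_0}{|x-\lambda_0|^2}\le\frac{1+\delta}{\delta^2}\{\varrho(1+\varrho^{-l})\}^{2m}.
\]
Taking $\eps'$ small and then $l$ large gives $\cV_{\mu'}(f)^{1/2}\le(1+\eps/2)v_*$.\qed

\end{document}
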